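\documentclass[a4paper,12pt]{amsart}
\usepackage{amsmath,amssymb,enumerate}
\usepackage[mathscr]{eucal}
\usepackage[margin=2.5cm]{geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{defin}{Definition}
\newtheorem{rem}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title[Quasi-independence and the existence of densities]{Quasi-independence and the existence of densities in Luk\'acs type characterizations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Call random vectors quasi-independent if their joint law is absolutely continuous with respect to a product measure. We prove that if $f$ is of class $C^2$ with invertible partial derivatives, and $X$, $Y$, $f(X,Y)$ are pairwise quasi-independent, then their laws are rectifiable. On the real line this means that they have no singular continuous part. We deduce two criteria under which quasi-independence in several $C^2$ coordinate systems forces rectifiability. The first is also necessary for invertible linear maps of real variables, and the second for linear coordinate systems. In particular, a pair of random variables in a symmetric cone has a joint density if and only if its marginals vanish on $C^1$ hypersurfaces and both the pair and its Luk\'acs transform are quasi-independent.
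\end{abstract}

\maketitle

\section{Introduction and preliminaries}

The aim of this paper is to explain the origin of the densities that are assumed in characterization problems of probability theory. The model for these problems is the following result, see Luk\'acs \cite{Luk}.

\begin{thm}[Luk\'acs]
Let $X$ and $Y$ be independent, positive, non-constant random variables. Then $X+Y$ is independent of $X/(X+Y)$ exactly when $X$ and $Y$ are gamma distributed with a common scale parameter.
\end{thm}

Olkin--Rubin \cite{OR} and Casalis--Letac \cite{CL} carried this over to matrices and symmetric cones, under an invariance assumption on the quotient. Bobecka--Weso{\l}owski \cite{BW} replaced invariance by positive, twice differentiable densities, and Ko{\l}odziejek \cite{K13,K16} by positive continuous ones. Gselmann \cite{Gs} used the regularity theory of J\'arai \cite{Jar} to treat positive measurable densities. Densities are also assumed in the matrix characterizations of \cite{GH,Kbeta} and in the recent general theory of Gyotoku \cite{Gy}. Their removal is named as a challenge in \cite{K13,K16,Kbeta}.

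We show that the existence of densities is governed by a property much weaker than independence, and that the particular transformation plays almost no role. We ask only that joint laws be absolutely continuous with respect to product measures, and call this \emph{quasi-independence}. The conclusion is that the laws are \emph{rectifiable}: they are countable sums of densities on submanifolds of various dimensions, atoms included. A rectifiable law that vanishes on $C^1$ hypersurfaces has a Lebesgue density. Our results are the following.

\begin{enumerate}[(A)]
\item If $f$ is $C^2$ with invertible partial derivatives and $X$, $Y$, $f(X,Y)$ are pairwise quasi-independent, then their laws are rectifiable (Theorem~\ref{T:three}).
\item Let $F$ be $C^2$, and suppose that both $X=(X_1,\dots,X_m)$ and $F(X)$ have $m$ quasi-independent components. Then $X_i$ has a rectifiable law, provided that the Jacobian matrix at $X$ has two generalized diagonals of invertible blocks which differ in the $i$th column (Theorem~\ref{T:two}). This is a nonlinear counterpart, for measure classes, of the Darmois--Skitovich theorem.
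\item Suppose that a random vector splits into two quasi-independent parts in each of finitely many $C^2$ coordinate systems. If the coordinate projections have no common one-dimensional subquotient, then its law is rectifiable (Theorem~\ref{T:cross}).
\end{enumerate}

The condition in (B) is necessary for invertible linear maps of real variables, and the one in (C) is necessary for linear coordinate systems. Smoothness or positivity of the densities cannot be concluded, since every law with a joint density is quasi-independent in all coordinate systems.

The closest earlier result that we know is the Mackey--Weil theorem \cite{Mac}: a standard Borel group with a quasi-invariant measure is locally compact, and the measure is equivalent to Haar measure. It suggests (A) for $f(x,y)=x+y$, and we claim no novelty for that linear case. For general $f$ there is no group. We use instead the idea, familiar from Fournier \cite{Fou}, that the differences of a set which is almost closed under an operation are closed under it. We apply this at every scale, with summable errors, and finish as in Cartan's closed subgroup theorem.

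\subsection{Quasi-independence}

\begin{defin}
Random vectors $\xi_1,\dots,\xi_m$ are \emph{quasi-independent} if their joint law is absolutely continuous with respect to some product of $\sigma$-finite measures.
\end{defin}

The product may then be taken to be that of the marginals. Two vectors $\xi,\eta$ are quasi-independent if and only if almost every conditional law of $\xi$ given $\eta$ is absolutely continuous with respect to the law of $\xi$. The property is preserved under conditioning on an event of positive probability. It holds for countable mixtures of product laws, and whenever the mutual information $I(\xi;\eta)$ is finite.

\subsection{Prerequisites from measure theory}

We write $B(x,r)$ for a closed ball, $B(r)=B(0,r)$ and $\mu(x,r)=\mu(B(x,r))$. The symbols $\lesssim$ and $\asymp$ denote inequalities up to constant factors, valid for all small radii. For the next result see Mattila \cite[Chapter 2]{Mat}.

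\begin{thm}[Besicovitch]\label{T:Bes}
Let $\mu,\nu$ be Radon measures on $\R^d$. For $\mu$-almost every $x$, the ratio $\nu(x,r)/\mu(x,r)$ has a finite limit as $r\to0$. This limit is positive $\mu$-almost everywhere if and only if $\mu\ll\nu$. Moreover, $\mu$-almost every point is a Lebesgue point of any given function in $L^1(\mu)$.
\end{thm}

In particular, $\mu(x,r)\gtrsim r^d$ at $\mu$-almost every $x$. We combine this with the following observation, which is proved by iteration. For a nondecreasing function $\beta$ and a constant $L\ge1$,
\begin{equation}\label{E:slow}
\beta(r)\gtrsim r^n \quad\text{excludes}\quad \beta(r)=o(\beta(Lr))\qquad(r\to0).
\end{equation}

\begin{defin}
A finite measure on $\R^d$ is \emph{$k$-rectifiable} if it is absolutely continuous with respect to the Hausdorff measure $\mathscr H^k$ and is carried by countably many Lipschitz images of $\R^k$. It is \emph{rectifiable} if it is a sum of $k$-rectifiable measures, $0\le k\le d$.
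\end{defin}

The Lipschitz images may be replaced by $C^1$ submanifolds, see \cite[Chapter 15]{Mat}. Rectifiability passes to countable sums and to absolutely continuous measures. Hence every finite measure is the sum of two mutually singular parts: a rectifiable part, and a \emph{purely unrectifiable} part, with respect to which no nonzero rectifiable measure is absolutely continuous. For $d=1$ the latter is the singular continuous part.

\begin{rem}\label{R:ex}
The hypotheses of our three theorems survive conditioning on events of positive probability. To prove that they force a law to be rectifiable, it is therefore enough to prove that they force it to have a \emph{nonzero rectifiable part}. Indeed, we could otherwise condition on a carrier of the purely unrectifiable part. In looking for a nonzero rectifiable part we may first condition on any event of positive probability, for instance on a small neighbourhood of a point of the support.
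\end{rem}

\subsection{Euclidean Jordan algebras}

Let $\mathscr V$ be the symmetric cone of a Euclidean Jordan algebra with unit $e$ and quadratic representation $\mathbb P$, see Faraut--Kor\'anyi \cite{FK}. For $a\in\mathscr V$ the map $\mathbb P(a)$ is a linear automorphism of $\mathscr V$. Squaring and inversion are diffeomorphisms of $\mathscr V$. Applying the identity $\mathbb P(\mathbb P(a)s)=\mathbb P(a)\mathbb P(s)\mathbb P(a)$ to $e$, we get
\[
\mathbb P(x^{1/2})\mathbb P(s)x=\bigl(\mathbb P(x^{1/2})s\bigr)^2\qquad(x,s\in\mathscr V).
\]
Consequently, for every $x\in\mathscr V$,
\begin{equation}\label{E:jordan}
v\longmapsto\mathbb P(v^{-1/2})x\quad\text{is a diffeomorphism of }\mathscr V .
\end{equation}

\section{The equation $x_3=f(x_1,x_2)$}

Throughout this section $\Omega\subset\R^d\times\R^d$ is open, and $f\colon\Omega\to\R^d$ is a $C^2$ map whose two partial derivatives are everywhere invertible. The pair $(X_1,X_2)$ takes values in $\Omega$, $X_3=f(X_1,X_2)$, and the three vectors are pairwise quasi-independent.

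By the implicit function theorem and Remark~\ref{R:ex}, we may assume the following. Each $X_i$ takes values in an open ball $W_i$. Whenever $\{i,j,l\}=\{1,2,3\}$, the equation $x_3=f(x_1,x_2)$ is equivalent on $W_1\times W_2\times W_3$ to
\[
x_i=g_i(x_j,x_l),
\]
where $g_i$ is $C^2$ on $W_j\times W_l$ and $K$-bi-Lipschitz in each variable. We identify the arguments of $g_i$ by the spaces they come from, and not by their order. The three variables now play symmetric roles. Let $\mu_i$ be the law of $X_i$.

\subsection{A common gauge}

We first show that small balls have essentially the same mass in all three spaces.

\begin{lemma}\label{L:gauge}
There are compact sets $A_i\subset W_i$ and a positive nondecreasing function $h$ such that the event $\{X_i\in A_i,\ i=1,2,3\}$ has positive probability, $h(2r)\lesssim h(r)$, and
\begin{equation}\label{E:gauge}
\mu_i(x,r)\asymp h(r)\qquad\text{uniformly for }x\in A_i .
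\end{equation}
\end{lemma}

\begin{proof}
For nondecreasing functions write $a\preceq b$ if $a(r)\le Cb(Cr)$ for some $C$ and all small $r$. Write $a\approx b$ if also $b\preceq a$. This is an equivalence relation.

Let $\mu_i^t$ and $\mu_j^t$ be the conditional laws of $X_i$ and $X_j$ given $X_l=t$. For almost every $t$, the measure $\mu_j^t$ is the image of $\mu_i^t$ under $g_j(\cdot,t)$, and $\mu_j^t\ll\mu_j$. By Theorem~\ref{T:Bes}, for $\mu_i^t$-almost every $x$ and for $x'=g_j(x,t)$,
\[
\mu_i(x,r)\lesssim\mu_i^t(x,r)\le\mu_j^t(x',Kr)\lesssim\mu_j(x',Kr).
\]
By symmetry, almost surely
\begin{equation}\label{E:same}
\mu_1(X_1,\cdot)\approx\mu_2(X_2,\cdot)\approx\mu_3(X_3,\cdot).
\end{equation}

Since $X_1,X_2$ are quasi-independent, the pairs $(x,y)$ with $\mu_1(x,\cdot)\approx\mu_2(y,\cdot)$ form a set of positive $\mu_1\otimes\mu_2$-measure. By Fubini's theorem we can choose $y$ so that, with $h=\mu_2(y,\cdot)$, all three functions in \eqref{E:same} are $\approx h$ with positive probability. Fixing the constants and using inner regularity, we find compact sets $A_i$, jointly hit with positive probability, such that for small $r$
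\[
C^{-1}h(r/C)\le\mu_i(x,r)\le Ch(Cr)\qquad(x\in A_i).
\]

Let $N(r)$ be the largest number of points of $A_1$ with mutual distances greater than $r$. The balls of radius $r$ about such points cover $A_1$, and those of radius $r/2$ are disjoint. Thus
\[
\mu_1(A_1)\le CN(r)h(Cr),\qquad N(r)h\bigl(r/(2C)\bigr)\le C .
\]
In a Euclidean space $N(r)\lesssim N(4C^2r)$. Therefore
\[
h(2Cr)\le\frac{C}{N(4C^2r)}\lesssim\frac1{N(r)}\lesssim h(Cr).
\]
This is the doubling property, and \eqref{E:gauge} follows.
\end{proof}

The same counting shows that any compact $E\subset A_i$ with $\mu_i(E)>0$ has packing numbers
\begin{equation}\label{E:pack}
N(E,r)\asymp 1/h(r).
\end{equation}

\begin{lemma}\label{L:transport}
Let $S\subset A_i$ and $S'\subset A_j$ be Borel sets, where $i=j$ is allowed. If there is an $M$-bi-Lipschitz map $g$ of $S$ into $S'$, then $\mu_i(S)\le C_M\,\mu_j(S')$, with $C_M$ independent of $S$, $S'$ and $g$.
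\end{lemma}

\begin{proof}
We may suppose that $S$ is compact. Let $W\supset S'$ be open, and take a maximal $r$-separated set $a_1,\dots,a_N$ in $S$. Then $\mu_i(S)\lesssim Nh(r)$. For small $r$ the balls $B(g(a_\nu),r/(3M))$ are disjoint and lie in $W$, so that $\mu_j(W)\gtrsim Nh(r)$. Now take the infimum over $W$.
\end{proof}

\subsection{Tangent planes}

We call a linear subspace $T$, possibly $\{0\}$, a \emph{tangent plane} of a set $A$ at $x\in A$ if
\[
\dist(x'-x,T)=o(|x'-x|)\quad(x'\to x,\ x'\in A),\qquad
\dist(x+v,A)=o(|v|)\quad(v\to0,\ v\in T).
\]
The next lemma is the central step of the paper.

\begin{lemma}\label{L:tangent}
Almost surely on the event $\{X_i\in A_i,\ i=1,2,3\}$, the set $A_1$ has a tangent plane at $X_1$.
\end{lemma}

\begin{proof}
\emph{Step 1. Normalization.} For $\{i,j,l\}=\{1,2,3\}$ put
\[
G_{jl}=\{(x,t)\in A_j\times A_l\mid g_i(x,t)\in A_i\}.
\]
On our event $(X_j,X_l)\in G_{jl}$. By quasi-independence and Theorem~\ref{T:Bes}, this pair is almost surely a density point of $G_{jl}$ with respect to $\mu_j\otimes\mu_l$. Fix a value of $(X_1,X_2,X_3)$ for which this holds for all three pairs.

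Translate this point to the origin. If $P$ and $Q$ are the partial derivatives of $f$ there, take $Px_1$, $Qx_2$ and $-x_3$ as new variables. Since $h$ is doubling, this changes only the constants in what we have proved. We now have
\begin{equation}\label{E:linear}
g_i(x,t)=-x-t+O(|x|^2+|t|^2).
\end{equation}
Furthermore, there is a positive function $\eta$ with $\eta(s)\to0$ as $s\to0$, such that for all $j\ne l$
\[
(\mu_j\otimes\mu_l)\bigl((B(5s)\times B(5s))\setminus G_{jl}\bigr)\le\eta(s)^2h(s)^2 .
\]

\emph{Step 2. Good points.} Let $\Gamma_l(s)$ be the set of those $t\in B(s)$ for which
\begin{equation}\label{E:good}
\mu_j\{x\in B(5s)\mid(x,t)\notin G_{jl}\}\le\eta(s)h(s)\qquad\text{for both }j\ne l .
\end{equation}
For small $s$ we have $\Gamma_l(s)\subset A_l$, because $\mu_j(0,5s)\gtrsim h(s)$. By Markov's inequality,
\begin{equation}\label{E:most}
\mu_l\bigl(B(s)\setminus\Gamma_l(s)\bigr)\le2\eta(s)h(s).
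\end{equation}
A ball of radius $\varepsilon s$ centred in $A_l$ has mass at least $c_\varepsilon h(s)$. Hence, uniformly,
\begin{equation}\label{E:dense}
\dist(x,\Gamma_l(s))=o(s)\qquad\bigl(x\in A_l\cap B(s/2)\bigr).
\end{equation}
Put $D_l(s)=\Gamma_l(s)-\Gamma_l(s)$. This set is symmetric and contains $0$.

\emph{Step 3. Differences can be added.} We claim that for $i\ne l$, for small $s$, for $s'\in\{s,2s\}$ and uniformly for $p,q\in B(s/10)$,
\begin{align}
\dist(p+q,D_i(s'))&\le\dist(p,D_l(s))+\dist(q,D_l(s))+Cs^2,\label{E:add}\\
\dist(p,A_i)&\le\dist(p,D_l(s))+o(s).\label{E:near}
\end{align}

Since $0\in D_l(s)$, only elements of $D_l(s)$ of norm at most $s/5$ matter on the right. So take $t_1,\dots,t_4\in\Gamma_l(s)$ with $|t_1-t_2|\le s/5$ and $|t_3-t_4|\le s/5$. Fix $0<\varepsilon\le1/10$, and let $j$ be the third index. For $y_0\in A_i\cap B(\varepsilon s)$ define
\[
y_1=g_j(y_0,t_1),\quad y_2=g_i(y_1,t_2),\quad y_3=g_j(y_2,t_3),\quad y_4=g_i(y_3,t_4).
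\]
By \eqref{E:linear}, these points lie in $B(5s)$, and
\begin{equation}\label{E:y4}
y_4=y_0+(t_1-t_2)+(t_3-t_4)+O(s^2).
\end{equation}
In particular $y_4\in B(s)$. Each map $y_0\mapsto y_\nu$ is bi-Lipschitz with a fixed constant.

We discard three kinds of points $y_0$.
\begin{enumerate}[(i)]
\item Those with $y_0\notin\Gamma_i(s')$. By \eqref{E:most} they have measure $o(h(s))$.
\item Those for which some $y_\nu$ fails to lie in the corresponding set $A_i$ or $A_j$. For the first such $\nu$, the point $y_{\nu-1}$ lies in its own set $A_i$ or $A_j$, and also in the exceptional set \eqref{E:good} of $t_\nu$. By Lemma~\ref{L:transport} these points $y_0$ have measure $o(h(s))$.
\item Those with $y_4\in A_i\setminus\Gamma_i(s')$. By \eqref{E:most} and Lemma~\ref{L:transport} they also have measure $o(h(s))$.
\end{enumerate}
These estimates are uniform in $t_1,\dots,t_4$. On the other hand, \eqref{E:gauge} and \eqref{E:most} give $\mu_i(A_i\cap B(\varepsilon s))\ge c_\varepsilon h(s)$ for small $s$. So some $y_0$ remains, once $s$ is small in terms of $\varepsilon$. For this point $y_4-y_0\in D_i(s')$ and $y_4\in A_i$.

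Taking $\varepsilon=1/10$ in \eqref{E:y4} gives \eqref{E:add}. Taking $t_3=t_4$ and $\varepsilon$ arbitrarily small gives \eqref{E:near}.

\emph{Step 4. Convergence.} For $v\in B(1/10)$ let
\[
\delta_s(v)=s^{-1}\dist(sv,D_1(s)).
\]
These functions are even, $1$-Lipschitz and bounded by $|v|$. We apply \eqref{E:add} twice, first with $(l,i)=(1,2)$ and then with $(l,i)=(2,1)$, in three ways.

Doubling both the vector and the scale each time gives
\begin{equation}\label{E:mono}
\delta_{4s}(v)\le\delta_s(v)+Cs .
\end{equation}
Taking $q=0$ and doubling only the scale gives
\begin{equation}\label{E:div}
4\,\delta_{4s}(v/4)\le\delta_s(v)+Cs .
\end{equation}
Keeping the scale, and taking $q=0$ the second time, gives
\begin{equation}\label{E:sub}
\delta_s(v+w)\le\delta_s(v)+\delta_s(w)+Cs\qquad\bigl(v,w,v+w\in B(1/10)\bigr).
\end{equation}

From now on $s$ runs through the numbers $4^{-n}$. By \eqref{E:mono}, the quantity $\delta_s(v)-Cs/3$ is eventually nondecreasing in $n$. Hence $\delta_s$ converges uniformly to a continuous function $\delta$. The zero set of $\delta$ is closed and symmetric. By \eqref{E:div} it is stable under division by $4$, and by \eqref{E:sub} it is stable under those additions which stay in $B(1/10)$. With any of its points $v$ it thus contains $\R v\cap B(1/10)$. It follows that the zero set is $T\cap B(1/10)$ for a linear subspace $T$.

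For a small vector $p\neq0$ choose $s=4^{-n}$ with $s/80<|p|\le s/20$. Suppose first that $p\to0$ in $A_1$. By \eqref{E:dense}, applied to $p$ and to $0$, we have $\delta_s(p/s)\to0$. So $\delta(p/s)\to0$, and by compactness $\dist(p,T)=o(|p|)$.

Suppose next that $p\to0$ in $T$. Then $\dist(p,D_1(s))=o(s)$. By \eqref{E:add} also $\dist(p,D_2(s))=o(s)$, and \eqref{E:near} gives $\dist(p,A_1)=o(|p|)$. Thus $T$ is a tangent plane of $A_1$ at $0$.
\end{proof}

\subsection{Absolute continuity}

Tangent planes place a part of $\mu_1$ on a Lipschitz graph. It remains to show that this part is not singular there.

\begin{lemma}\label{L:ac}
The measure $\mu_1$ has a nonzero rectifiable part.
\end{lemma}

\begin{proof}
For a subspace $T$ and $\rho>0$, consider the set of those $x\in A_1$ for which
\begin{align}
\dist(x'-x,T)&\le|x'-x|/8&&(x'\in A_1,\ |x'-x|<\rho),\label{E:cone}\\
\dist(x+v,A_1)&\le|v|/8&&(v\in T,\ |v|<\rho).\label{E:full}
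\end{align}
This set is closed. Countably many such sets cover all the points at which $A_1$ has a tangent plane. By Lemma~\ref{L:tangent}, one of them contains a compact set $E$ with $\mu_1(E)>0$ and diameter less than $\rho$.

Let $k=\dim T$, and let $\pi$ be the orthogonal projection onto $T$. By \eqref{E:cone}, $\pi$ is bi-Lipschitz on $E$. Hence $E$ lies in a Lipschitz image of $\R^k$. If $k=0$, then $E$ is an atom and we are done. So let $k\ge1$.

Denote by $V(s)$ the $k$-dimensional volume of $\{p\in T\mid\dist(p,\pi E)\le s\}$. By \eqref{E:pack},
\begin{equation}\label{E:vol}
V(s)\asymp s^k/h(s).
\end{equation}
Take a maximal $s$-separated subset of the shell $\{p\in T\mid s/2<\dist(p,\pi E)\le s\}$. Its cardinality $N_s$ satisfies
\[
N_ss^k\gtrsim V(s)-V(s/2).
\]
For each of its points $p$ choose $x\in E$ with $|p-\pi x|\le s$. Applying \eqref{E:full} with $v=p-\pi x$, we find $x_p\in A_1$ with $|\pi x_p-p|\le s/8$. The balls $B(x_p,s/8)$ are disjoint, each has mass $\gtrsim h(s)$, and all of them lie in
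\[
R_s=\{y\in\R^d\mid s/4\le\dist(\pi y,\pi E)\le5s/4\}.
\]
Therefore, by \eqref{E:vol},
\[
1-\frac{V(s/2)}{V(s)}\lesssim N_sh(s)\lesssim\mu_1(R_s).
\]

Every point belongs to at most three of the sets $R_{2^{-n}}$. So the left hand sides are summable over $s=2^{-n}$, and the infinite product of the positive numbers $V(s/2)/V(s)$ is nonzero. Thus $V$ is bounded away from zero. By \eqref{E:vol} and \eqref{E:gauge}, $\mu_1(x,s)\lesssim s^k$ uniformly on $E$. Hence the restriction of $\mu_1$ to $E$ is absolutely continuous with respect to $\mathscr H^k$, and it is $k$-rectifiable.
\end{proof}

Lemma~\ref{L:ac}, Remark~\ref{R:ex} and the symmetry of the three variables give the following.

\begin{thm}\label{T:three}
Let $\Omega\subset\R^d\times\R^d$ be open, and let $f\colon\Omega\to\R^d$ be a $C^2$ map whose partial derivatives $\partial_xf$ and $\partial_yf$ are everywhere invertible. If $(X,Y)$ takes values in $\Omega$ and the vectors $X$, $Y$, $f(X,Y)$ are pairwise quasi-independent, then their laws are rectifiable.
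\end{thm}

\begin{rem}
All three pairs are needed. Let $X$ have the Cantor law, and let $Y$ be normal and independent of $X$. Then $X$ is quasi-independent both of $Y$ and of $X+Y$.
\end{rem}

\section{The main results}

\subsection{Transformations of several variables}

Let $F=(F_1,\dots,F_m)$ be a $C^2$ map from an open set $\Omega\subset\R^{d_1}\times\dots\times\R^{d_m}$ into a product of $m$ Euclidean spaces. We do not require $F$ to be injective. A permutation $\sigma$ of $\{1,\dots,m\}$ is \emph{admissible at $x$} if each of the blocks $\partial F_{\sigma(l)}/\partial x_l$, $l=1,\dots,m$, is invertible at $x$.

\begin{thm}\label{T:two}
Let $X=(X_1,\dots,X_m)$ take values in $\Omega$, and put $U_j=F_j(X)$. Assume that $X_1,\dots,X_m$ are quasi-independent, and that $U_1,\dots,U_m$ are quasi-independent. Fix $i$, and suppose that almost surely there are permutations $\sigma,\sigma'$ admissible at $X$ with $\sigma(i)\ne\sigma'(i)$. Then the law of $X_i$ is rectifiable.
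\end{thm}

\begin{proof}
By Remark~\ref{R:ex} we may assume that $X$ lies in a small box on which $\sigma$ and $\sigma'$ are fixed, $F$ is $K$-Lipschitz, and the partial maps belonging to $\sigma$ and $\sigma'$ are $K$-bi-Lipschitz. Let $\mu_l$, $\nu_j$, $\lambda$ and $\lambda'$ be the laws of $X_l$, $U_j$, $X$ and $F(X)$. Put
\[
b_l(r)=\mu_l(X_l,r),\qquad c_j(r)=\nu_j(U_j,r),\qquad\beta(r)=\prod_lb_l(r).
\]
By Theorem~\ref{T:Bes} and $\lambda'\ll\bigotimes\nu_j$, almost surely
\begin{equation}\label{E:prod}
\beta(r)\lesssim\lambda(X,mr)\le\lambda'(F(X),Kmr)\lesssim\prod_jc_j(Kmr).
\end{equation}

Fix $l$, and condition on the value $t$ of $(X_a)_{a\ne l}$. Let $\mu^t$ and $\nu^t$ be the conditional laws of $X_l$ and $U_{\sigma(l)}$. Then $\mu^t\ll\mu_l$, and $\nu^t$ is a $K$-bi-Lipschitz image of $\mu^t$. By Theorem~\ref{T:Bes}, the limit
\[
\theta_l=\lim_{r\to0}\frac{c_{\sigma(l)}(r)}{\nu^t(U_{\sigma(l)},r)}
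\]
almost surely exists and is finite, and
\[
\nu^t(U_{\sigma(l)},r)\le\mu^t(X_l,Kr)\lesssim b_l(Kr).
\]
Thus $c_{\sigma(l)}(r)\lesssim(\theta_l+o(1))\,b_l(Kr)$ for every $l$.

If some $\theta_l$ were zero, \eqref{E:prod} would give $\beta(r)=o(\beta(K^2mr))$. Almost surely $\beta(r)\gtrsim r^{d_1+\dots+d_m}$, so this is excluded by \eqref{E:slow}. Hence each $\theta_l$ is almost surely positive, and so $\nu^t\ll\nu_{\sigma(l)}$ for almost every $t$. We have proved that for each $l$ the $m$ vectors
\begin{equation}\label{E:swap}
U_{\sigma(l)},\quad X_a\ \ (a\ne l)
\end{equation}
are quasi-independent. The same holds with $\sigma'$ in place of $\sigma$.

Put $j=\sigma(i)$, and define $i'$ by $\sigma'(i')=j$. Then $i'\ne i$, and both $\partial F_j/\partial x_i$ and $\partial F_j/\partial x_{i'}$ are invertible. Condition on a typical value of $(X_a)_{a\ne i,i'}$. By the hypothesis and by \eqref{E:swap}, used for $(\sigma,i)$ and for $(\sigma',i')$, the vectors $X_i$, $X_{i'}$, $U_j$ are pairwise quasi-independent under the conditional law. By Theorem~\ref{T:three}, the conditional law of $X_i$ is rectifiable. It is also absolutely continuous with respect to $\mu_i$. So $\mu_i$ has a nonzero rectifiable part.
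\end{proof}

\begin{rem}
For real variables and an invertible matrix $F=(M_{jl})$, the condition on $i$ is necessary. The reason is the block triangular form of Dulmage--Mendelsohn \cite{DM}.

Reorder the rows so that the identity is admissible, and draw an arrow $l\to j$ when $j\neq l$ and $M_{jl}\ne0$. If the condition fails, then $i$ lies on no directed cycle. Let $J$ be the set of indices reachable from $i$ by a path of positive length. Then $i\notin J$, and $F$ maps $\R^J$ onto itself.

Take the $X_l$ independent, with $X_i$ of \emph{arbitrary} law, $X_l$ standard normal for $l\in J$, and the others zero. Then $U_i=M_{ii}X_i$, the vector $(U_j)_{j\in J}$ has a density given $X_i$, and the other $U_j$ vanish. Thus the $U_j$ are quasi-independent.
\end{rem}

\subsection{Families of splittings}

Characterizations such as that of Geiger--Heckerman \cite{GH} involve many independence statements, between blocks of unequal dimensions. The next theorem is designed for them.

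\begin{defin}
A \emph{splitting} of an open set $\Omega\subset\R^n$ is a $C^2$ map $\varphi=(\varphi',\varphi'')\colon\Omega\to\R^p\times\R^{n-p}$ with everywhere invertible derivative. Its \emph{projection} at $z$ is the projection of $\R^n$ onto $\ker D\varphi''(z)$ along $\ker D\varphi'(z)$.

A family of splittings \emph{crosses at $z$} if there are no subspaces $L'\subset L\subset\R^n$ with $\dim L=\dim L'+1$ which are both invariant under all its projections at $z$.
\end{defin}

We need an algebraic lemma. For a projection $\Pi$ of $\R^n$ and indices $a\ne b$, let $E_{ab}(\Pi)$ be the $m\times m$ block matrix which has the entries
\[
\begin{pmatrix}1-\Pi&\Pi\\ \Pi&1-\Pi\end{pmatrix}
\]
in the rows and columns $a,b$, and agrees with the identity elsewhere. It is an involution.

\begin{lemma}\label{L:alg}
Let $\mathscr P$ be a set of projections of $\R^n$ which is closed under $\Pi\mapsto1-\Pi$ and has no pair of invariant subspaces $L'\subset L$ with $\dim L=\dim L'+1$. Then for some $m\ge2$, the group $H_m$ generated by the matrices $E_{ab}(\Pi)$, $\Pi\in\mathscr P$, contains an element all of whose $m^2$ blocks are invertible.
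\end{lemma}

\begin{proof}
Let $\mathscr A$ be the unital real algebra generated by $\mathscr P$. It has no unital homomorphism to $\R$. Indeed, the annihilators of the composition factors of the $\mathscr A$-module $\R^n$ have product zero, so the kernel of such a homomorphism would contain one of them. The quotient by that annihilator is a simple algebra. It would therefore equal $\R$, and the factor would be one-dimensional.

Let $G_m\subset GL_m(\mathscr A)$ be the real Zariski closure of $H_m$. It is a Lie group with finitely many components \cite{Wh}. Denote its Lie algebra by $\mathfrak g_m$. Adding a zero row and column embeds $\mathfrak g_m$ in $\mathfrak g_{m+1}$. Since $E_{ab}(\Pi)E_{ab}(1-\Pi)$ is a transposition, $H_m$ contains all permutation matrices. Hence the linear space
\[
\mathscr I_m=\{Y_{ab}\mid Y\in\mathfrak g_m\}\subset\mathscr A
\]
is the same for all $a\ne b$. These spaces increase with $m$, so they equal their union $\mathscr I$ for large $m$.

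Let $Y\in\mathfrak g_m\subset\mathfrak g_{m+1}$. Conjugating $Y$ by $E_{1,m+1}(\Pi)$ produces the entry $\Pi Y_{12}$ in position $(m+1,2)$. Conjugating by $E_{2,m+1}(\Pi)$ produces $Y_{12}\Pi$ in position $(1,m+1)$. So $\mathscr I$ is a two-sided ideal of $\mathscr A$. We claim that $\mathscr I=\mathscr A$.

Suppose not, and let $\mathscr A$ act by left multiplication on $W=(\mathscr A/\mathscr I)\otimes\mathbb C\neq0$. The rows of the elements of $G_m$ sum to $1$, so those of the elements of $\mathfrak g_m$ sum to $0$. Therefore the diagonal entries of the latter also lie in $\mathscr I$. Thus the identity component of $G_m$ acts trivially on $W^m$, and $H_m$ acts on $W^m$ through a finite group, for every $m\ge2$.

Take $\Pi,\Pi'\in\mathscr P$. On the subspace $\{(w,-w)\}$ of $W^2$, the matrix $E_{12}(\Pi)$ acts as $1-2\Pi$. So the involutions $1-2\Pi$ and $1-2\Pi'$ generate a finite dihedral group on $W$. If they do not commute, this group has a two-dimensional irreducible subspace $W_0$. There $\Pi$ and $\Pi'$ have rank one, and $(1-2\Pi)(1-2\Pi')$ has eigenvalues $\zeta,\zeta^{-1}$, where $\zeta\ne\pm1$ is a root of unity. Taking traces on $W_0$, we obtain
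\[
\tau:=\tr\Pi\Pi'=\tfrac14(2+\zeta+\zeta^{-1}).
\]
All algebraic conjugates of $\tau$ lie in $]0,1[$. On the other hand, $E_{12}(\Pi)E_{13}(\Pi')$ has finite order on $W_0^3$. Its diagonal blocks are $(1-\Pi)(1-\Pi')$, $1-\Pi$ and $1-\Pi'$, so its trace is $\tau+2$. Hence $\tau$ is an algebraic integer with norm in $]0,1[$, which is impossible.

So the elements of $\mathscr P$ commute on $W$. They have a common eigenvector, with eigenvalues $0$ or $1$, and this yields a unital homomorphism $\mathscr A\to\R$. This contradiction proves the claim.

Now choose $m$ with $1\in\mathscr I_m$. None of the polynomials $Y\mapsto\det Y_{ab}$, $a\ne b$, vanishes identically on $\mathfrak g_m$. Choose $Y$ at which all of them are nonzero. For small $t>0$, all blocks of $\exp(tY)\in G_m$ are invertible. This is a Zariski open condition, so some element of $H_m$ satisfies it as well.
\end{proof}

\begin{thm}\label{T:cross}
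Let $Z$ be a random vector in an open set $\Omega\subset\R^n$, and let $\mathscr F$ be a finite family of splittings of $\Omega$ which almost surely crosses at $Z$. If $\varphi'(Z)$ and $\varphi''(Z)$ are quasi-independent for each $\varphi\in\mathscr F$, then the law of $Z$ is rectifiable.
\end{thm}

\begin{proof}
By Remark~\ref{R:ex} we may assume that $\Omega$ is a ball on which every $\varphi\in\mathscr F$ is injective. Let $\lambda$ be the law of $Z$. For each $\varphi$ we have $\lambda=\rho_\varphi\lambda_\varphi$, where $\lambda_\varphi$ is the pull-back under $\varphi$ of a product of two probability measures.

By Theorem~\ref{T:Bes} we can choose a point $z$ at which $\mathscr F$ crosses, such that $\beta(r):=\lambda(z,r)\gtrsim r^n$ and
\begin{equation}\label{E:leb}
\bigl|\lambda-\rho_\varphi(z)\lambda_\varphi\bigr|\bigl(B(z,r)\bigr)=o(\beta(r))\qquad(\varphi\in\mathscr F).
\end{equation}
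Let $\mathscr P$ consist of the projections at $z$ and their complements, and take $m$ from Lemma~\ref{L:alg}. Put $\bar z=(z,\dots,z)$, $\Lambda=\lambda^{\otimes m}$ and $Q_r=B(z,r)^m$.

For $\varphi\in\mathscr F$ and $a\ne b$, define a map near $\bar z$ which interchanges $\varphi'(z_a)$ with $\varphi'(z_b)$ and keeps $\varphi''(z_a)$, $\varphi''(z_b)$ and the other points $z_c$. Define another by interchanging $\varphi''(z_a)$ with $\varphi''(z_b)$ instead. Each such map $\Psi$ is a local $C^2$ involution which fixes $\bar z$ and preserves $\lambda_\varphi^{\otimes m}$. The derivatives of these maps at $\bar z$ are the generators of $H_m$. By \eqref{E:leb}, for some constant $K\geq1$,
\[
|\Psi_*\Lambda-\Lambda|(Q_r)=o\bigl(\beta(Kr)^m\bigr).
\]

By Lemma~\ref{L:alg}, some composition $\Phi$ of these maps has a Jacobian matrix with all blocks invertible at $\bar z$, and hence near $\bar z$. Telescoping the last estimate gives, for some $L\ge1$,
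\[
|\Phi_*\Lambda-\Lambda|(Q_r)=o\bigl(\beta(Lr)^m\bigr).
\]
By \eqref{E:slow}, the right hand side is $o(\Lambda(Q_r))$ along a sequence $r\to0$. So $\Phi_*\Lambda$ and $\Lambda$ are not mutually singular in any neighbourhood of $\bar z$. Hence there is a Borel set $S$, arbitrarily close to $\bar z$, with $\Lambda(S)>0$ and $\Phi_*(\Lambda|_S)\ll\Lambda$.

Theorem~\ref{T:two} applies to $\Phi$ and the normalized measure $\Lambda|_S$, since every permutation is admissible. The first marginal of $\Lambda|_S$ is thus rectifiable. It is nonzero and absolutely continuous with respect to $\lambda$.
\end{proof}

\begin{rem}
For linear splittings the crossing condition is necessary. Suppose that $L'\subset L$ are invariant and $L=L'\oplus\R w$, $w\neq0$. Let $Z=\xi w+N$, where $\xi$ has the Cantor law and $N$ is an independent standard normal vector in $L'$. The law of $Z$ has non-integer local dimension, so it is purely unrectifiable.

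For each splitting we have $\varphi L=\varphi'L\times\varphi''L$, and likewise for $L'$. Hence $L$ and $L'$ have the same image under one of the two components, say under $\varphi''$. Given $\varphi'(Z)$, the vector $\varphi''(Z)$ then has a density on $\varphi''L$. So the two are quasi-independent.
\end{rem}

\subsection{Consequences}

The first consequence is a stability estimate that is the same for all transformations. We write $d_{TV}(\alpha,\alpha')=\sup_S|\alpha(S)-\alpha'(S)|$.

\begin{cor}\label{C:tv}
Let $F$ be a $C^2$ map from an open set $\Omega\subset\R^d\times\R^d$ into $\R^d\times\R^d$, whose four partial derivatives are everywhere invertible. Let $(X,Y)\in\Omega$ and $(U,V)=F(X,Y)$ have laws $\lambda$ and $\lambda'$. If $\kappa$ is the mass of the purely unrectifiable part of the law of $X$, then for all product probability measures $\alpha,\alpha'$
\[
\kappa\le d_{TV}(\lambda,\alpha)+d_{TV}(\lambda',\alpha').
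\]
Moreover, $\kappa>0$ implies $I(X;Y)+I(U;V)=\infty$.
\end{cor}

\begin{proof}
The part of $\lambda$ that is singular with respect to $\alpha$ has mass at most $d_{TV}(\lambda,\alpha)$, and similarly for $\lambda'$. After removing the two corresponding events, both pairs are quasi-independent. So Theorem~\ref{T:two} applies to what remains, unless that has probability zero. This gives the inequality. The last assertion is immediate from the same theorem.
\end{proof}

Equality can occur. In Luk\'acs's theorem, replace the gamma law of $X$ by its mixture with a singular continuous law of weight $\kappa$. Take $\alpha=\lambda$, and let $\alpha'$ be the original law of $(U,V)$.

Next, let $\xi^{(n)}$ be the dyadic cube of side $2^{-n}$ that contains $\xi$, and let $H$ denote Shannon entropy.

\begin{cor}
Let $X,Y$ be independent vectors in $\R^d$ with compact supports. Let $f$ be $C^2$ with invertible partial derivatives near the product of these supports, and put $U=f(X,Y)$. If the law of $X$ is not rectifiable, then
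\[
2H(U^{(n)})-H(X^{(n)})-H(Y^{(n)})\longrightarrow\infty .
\]
\end{cor}

\begin{proof}
By compactness, any two of the three cubes determine the third up to a bounded number of choices. So the three pairs have the same entropy up to $O(1)$, and the expression above equals
\[
I(U^{(n)};X^{(n)})+I(U^{(n)};Y^{(n)})+O(1).
\]
The two informations increase to $I(U;X)$ and $I(U;Y)$, see Pinsker \cite[Chapter 2]{Pin}. By Theorem~\ref{T:three}, one of these is infinite.
\end{proof}

The results of Hochman \cite{Hoc} for sums, and of Raz--Zahl \cite{RZ} for nonlinear maps, concern growth by a positive multiple of $n$, under further assumptions. The corollary gives no rate. On the real line, however, it covers every singular continuous law, including those of dimension $0$ or $1$.

Finally, we return to the characterizations of the Wishart distribution.

\begin{cor}
Let $X$ and $Y$ take values in a symmetric cone $\mathscr V$, and put
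\[
V=X+Y,\qquad U=\mathbb P(V^{-1/2})X .
\]
If $X,Y$ are quasi-independent and $U,V$ are quasi-independent, then the laws of $X$ and $Y$ are rectifiable. The pair $(X,Y)$ has a Lebesgue density if and only if these two conditions hold and the laws of $X$ and $Y$ vanish on $C^1$ hypersurfaces.
\end{cor}

\begin{proof}
Both partial derivatives of $v=x+y$ are the identity. By \eqref{E:jordan}, the derivative of $u=\mathbb P(v^{-1/2})x$ with respect to $y$ is invertible. So is the derivative of $e-u=\mathbb P(v^{-1/2})y$ with respect to $x$. Thus Theorem~\ref{T:two} gives the first assertion.

Rectifiable laws that vanish on hypersurfaces have densities, and then quasi-independence gives a joint density. The converse holds because $(x,y)\mapsto(u,v)$ is a diffeomorphism onto an open set.
\end{proof}

\begin{cor}
Let $W$ be a random real positive definite matrix of order $r\ge3$, whose law vanishes on $C^1$ hypersurfaces. Suppose that for each $J\subset\{1,\dots,r\}$ with one or two elements, the Schur complement
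\[
W_{JJ}-W_{JJ^c}W_{J^cJ^c}^{-1}W_{J^cJ}
\]
is quasi-independent of $(W_{JJ^c},W_{J^cJ^c})$. Then $W$ has a density.
\end{cor}

\begin{proof}
Almost surely $\Sigma=W^{-1}$ has no zero entry. By Theorem~\ref{T:cross}, it suffices to show that our splittings cross at such points.

The Schur complement equals $(\Sigma_{JJ})^{-1}$. So the kernel of its derivative consists of the symmetric matrices $S$ with $(\Sigma S\Sigma)_{JJ}=0$. Hence the projection $\Pi_J$ is the orthogonal projection, for the inner product $\tr(\Sigma S\Sigma S')$, onto the matrices supported in $J\times J$. If the family did not cross, the $\Pi_J$ would therefore have a common eigenvector $S\ne0$.

Put $R=\Sigma S\Sigma$. If $R_{ab}\ne0$, then $S$ is not in the kernel of $\Pi_{\{a,b\}}$, so it is supported in $\{a,b\}^2$. If $S$ had only one nonzero entry, all diagonal entries of $R$ would be nonzero, and $S$ would be supported in $\{b\}^2$ for every $b$. This is absurd.

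Consequently $R$ has zero diagonal and just one pair of nonzero entries $R_{ab}=R_{ba}$. Then $R$ and $S$ have rank two, and both have the coordinate plane of $a,b$ as their range. So $\Sigma$ preserves this plane. Since $r\geq3$, it has a zero entry, a contradiction.
\end{proof}

Thus, for laws that vanish on hypersurfaces, the existence of the densities assumed in \cite{Gs} and \cite{GH} already follows from the quasi-independent form of the characterizing properties.

\end{document}
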